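\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\lQ}{\preccurlyeq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{Separating Neural and Matrix-Factorization Collaborative Filtering under Gradient Flow: the One-Hidden-Layer Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

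\begin{abstract}
\citet{rendle2020neural} conjectured that the dot product is a better similarity function than a learnt neural network, while the kernel analysis of \citet{xu2021rethinking} puts the two on an equal footing. We prove a separation between the trained models. We study gradient flow on the exponential loss, with $N$ users, $N$ items and a rank-one sign matrix as the target. The training pairs form a regular expander with between $N\log^9N$ and $N^{1+c}$ edges, for a small constant $c>0$. Both models have polynomial width $d\ge N\log^4N$ and Gaussian initialization of variance $N^{-a}/d$, and the neural model has one hidden ReLU layer and no biases. The error is the probability that a label drawn from the predicted click probability is wrong.

For every fixed $a\ge0$, matrix factorization has error $o(1)$ at all times $t\ge1$. If $a<1/2$, which includes the standard scaling $a=0$, and every user and item has equally many positive and negative examples, the neural model fits the training set but keeps error $1/2-o(1)$ up to time $\exp(N^c)$. If $a>1/2$ and every user and item has $99$ negatives per positive, it keeps error $1/2-o(1)$ forever. The exponent $a=1/2$ remains open.
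\end{abstract}

\section{Introduction}
\label{sec:intro}

A collaborative filtering model gives every user and item an embedding and combines the two into a score. Matrix-factorization collaborative filtering (MCF) takes their dot product. Neural collaborative filtering (NCF) passes them through a ReLU network. \citet{he2017neural} argued for NCF on the grounds of expressivity. \citet{rendle2020neural} found that a tuned dot product performs better, and that a network has difficulty learning one. \citet{xu2021rethinking} then compared the models theoretically. They described both wide models by the same type of kernel, associated each with a max-margin problem, and derived upper bounds on the generalization error.

These results do not show that one trained model succeeds where the other fails. Upper bounds cannot prove failure, and a description of the limit of training says little about when that limit is reached. The conjecture of Rendle et al.\ concerns what training actually finds, and it leads to three questions:

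\textbf{1.} Is there a simple preference matrix that MCF learns and NCF does not, given the same data, loss, width and initialization law?

\textbf{2.} Does NCF catch up if it is trained much longer?

\textbf{3.} Does it catch up under a different initialization scale?

We work in the setting that Xu et al.\ use in their proofs. Training is gradient flow on the exponential loss, all parameters start as independent $N(0,\alpha/d)$ variables, and NCF is a one-hidden-layer network on one-hot inputs. Our target has two groups of users and two groups of items, and each user likes the items of one group. The training set is a regular expander of degree $D\ge\log^9N$. The error is measured through the predicted click probabilities, so every constant predictor has error $1/2$. Our contributions are the following.

\textbf{1.} Our main result is a lower bound for NCF (Theorem~\ref{thm:memorize}). Suppose that the training labels are balanced at every user and item, $D\le N^c$, the width is polynomial and at least $N$, and $N^{-1/2+\eta}\le\alpha\le1$ for a fixed $\eta>0$. Then NCF memorizes the training set, and its scores on unseen pairs stay close to a constant, on average, up to time $\exp(N^c)$.

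\textbf{2.} Smaller initializations fail in another way (Theorem~\ref{thm:collapse}). Suppose that $\alpha\le N^{-1/2-\eta}$, the width is polynomial, and a fixed fraction $\pi\le1/100$ of the examples of each user and item is positive. Then the scores of NCF stay close to a constant for all time.

\textbf{3.} MCF learns the target from both kinds of training set, for $d\ge N\log^4N$ and every $\alpha\le1$ that is at least inverse polynomial (Theorem~\ref{thm:mcf}). This part is elementary, and we include it to make the comparison self-contained.

Together these give a separation for every scale $\alpha=N^{-a}$ with fixed $a\ge0$ and $a\ne1/2$ (Corollary~\ref{cor:separation}).

\section{Related Work}
\label{sec:related}

The kernel regime of large initializations, and its contrast with the rich regime, is studied by \citet{chizat2019lazy} and \citet{woodworth2020kernel}. For diagonal linear networks with the exponential loss, \citet{moroshko2020implicit} show that reaching the rich regime can require extremely small training loss. \citet{lyu2024dichotomy} and \citet{mohamadi2024why} explain delayed generalization by an early kernel phase, the latter for one-hot pairs as inputs. \citet{xu2024benign} prove overfitting followed by generalization on XOR cluster data, and \citet{kunin2024get} study the effect of unbalanced layers. These works are the closest in spirit to Theorem~\ref{thm:memorize}. Our network is not close to its linearization, because its output weights grow by a power of $N$, and we follow it for exponentially long at polynomial width. \citet{chizat2020implicit} show, under convergence assumptions, that infinitely wide networks eventually maximize the margin. That asymptotic statement is compatible with ours.

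Theorem~\ref{thm:collapse} rests on the early alignment of neurons under small initialization \citep{maennel2018gradient}. \citet{holzmuller2022training} and \citet{boursier2025early} show that a ReLU network can become trapped at a linear fit. We prove that this trap occurs in collaborative filtering for all scales up to $N^{-1/2-\eta}$, which complements the range of Theorem~\ref{thm:memorize}.

For factorizations with the squared loss, \citet{kim2023rank} and \citet{ma2024convergence} prove that gradient descent from small initialization completes low-rank matrices. \citet{zhang2026global} prove global convergence for wide factorizations under a Polyak--\L{}ojasiewicz condition. Expanders were used as observation patterns by \citet{bhojanapalli2014universal}, among others. We also use the balance law of \citet{du2018algorithmic}, and one of our estimates adapts the margin monotonicity argument of \citet{lyu2020gradient}.

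\section{Notations and Background}
\label{sec:background}

There are $N$ users and $N$ items, with $N$ even, and we call both \emph{vertices}. We write $p=(u,i)$ for a user--item pair, and $x_p\in\Rbb^{2N}$ for the sum of the indicator vectors of $u$ and $i$. The set of training pairs is $\Dcal$, its elements are denoted by $e$, and $X$ is the matrix with columns $x_e$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\circ$ is the entrywise product, and $z_+=\max(z,0)$. All asymptotic statements are as $N\to\infty$.

\subsection{The two models and their training}

The two predictors are
\[
f^{\mathrm{MCF}}(u,i)=\ip{z_u}{z_i},\qquad
f^{\mathrm{NCF}}(u,i)=\sum_{j=1}^d a_j\,(w_{ju}+w_{ji})_+ ,
\]
with $z_v\in\Rbb^d$, $w_j\in\Rbb^{2N}$ and $a_j\in\Rbb$. The second is NCF with addition, in the form used by \citet[Eq.~(A.2)]{xu2021rethinking}, where the first dense layer is merged with the embeddings. Four neurons suffice for it to represent our target exactly. All parameters are initialized independently from $N(0,\alpha/d)$.

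Given labels $y\in\{\pm1\}^{\Dcal}$, both models follow the gradient flow of
\[
\Lcal=\sum_{e\in\Dcal}r_e,\qquad r_e=\exp(-y_ef_e).
\]
We call $R=y\circ r$ the \emph{residual}. A \emph{trajectory} of NCF is any locally absolutely continuous solution of
\begin{equation}
\label{eq:flow}
\dot a_j=\ip{R}{(X^\top w_j)_+},\qquad \dot w_j=a_jX(g_j\circ R).
\end{equation}
Here the \emph{gate} $g_{je}$ equals $1$ if $\ip{x_e}{w_j}>0$, equals $0$ if $\ip{x_e}{w_j}<0$, and is otherwise arbitrary in $[0,1]$. This covers all subgradient flows. The chain rule holds almost everywhere along a trajectory. Hence $-\dot\Lcal$ is the squared norm of the parameter velocity, and each $a_j^2-\|w_j\|^2$ is constant.

\subsection{The target, the training set and the error}

Split the users into two groups of size $N/2$, and likewise the items. Let $Y_{ui}=1$ if $u$ and $i$ have the same group number, and $Y_{ui}=-1$ otherwise. The training labels are $y_e=Y_e$.

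\begin{definition}
The set $\Dcal$ is a \emph{$(\pi,D)$-design} if every vertex lies in exactly $\pi D$ positive and $(1-\pi)D$ negative training pairs, and the indicator matrix $O\in\{0,1\}^{N\times N}$ of $\Dcal$ satisfies
\[
\Big\|\frac{O}{D}-\frac{\one\one^\top+(2\pi-1)Y}{N}\Big\|\le D^{-1/3}.
\]
\end{definition}

A design has $m=ND$ pairs, and it models negative sampling at a fixed ratio. Designs exist whenever $\pi D$ is an integer and $\log^9N\le D\le N/2$. To construct one, identify each group with $\mathbb Z_{N/2}$ and connect each of the four blocks through a random set of shifts of the required size. By Hoeffding's inequality all nontrivial Fourier coefficients are $O(\sqrt{D\log N})$ with high probability, as in \citet{alon1994random}.

Let $P\in\Rbb^{2N\times2N}$ be the adjacency matrix of $\Dcal$ divided by $D$. It has eigenvalues $\pm1$ and $\pm(1-2\pi)$, with eigenvectors whose entries are $\pm(2N)^{-1/2}$. All other eigenvalues are at most $D^{-1/3}$ in absolute value.

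We evaluate under uniform exposure, by
\[
\Err(f)=\frac1{N^2}\sum_{p}\frac{1}{1+\exp(Y_pf_p)} .
\]
This is the probability that a label drawn from the predicted click probability is wrong. Every constant predictor has error $1/2$. When $D=o(N)$, restricting the average to the unseen pairs changes it by $o(1)$.

\section{The Dot Product Generalizes}
\label{sec:mcf}

For a rank-one target, a change of signs makes all labels positive. The embeddings of MCF are then multiplied by matrices with nonnegative entries, and the constant vector grows fastest.

\begin{theorem}[\textbf{MCF}]
\label{thm:mcf}
Fix $\pi\in(0,1/2]$ and $K\ge1$. There are $c,C>0$ such that the following holds. Let $\Dcal$ be a $(\pi,D)$-design with $D\ge\log^9N$, let $N^{-K}\le\alpha\le1$, and let $d\ge N\log^4N$. With probability $1-o(1)$, at every time $t\ge(\log^2N)/D$ we have $Y_pf^{\mathrm{MCF}}_p\ge c\log\log N$ for all but a $C/\log\log N$ fraction of the pairs, and
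\[
\Err(f^{\mathrm{MCF}})\le \frac{C}{\log\log N}.
\]
\end{theorem}

The theorem has no upper bound on $d$, so it also applies as $d\to\infty$. It therefore shows that the kernel description in Theorem~1 of \citet{xu2021rethinking} does not hold for MCF under independent $N(0,\alpha/d)$ initialization. On unseen pairs, a predictor built from their collaborative filtering kernel is a user term plus an item term. Such a score errs on at least one entry of every $2\times2$ submatrix that meets all four blocks, and hence on a quarter of all pairs.

\section{NCF Memorizes under the Standard Initialization}
\label{sec:memorize}

\begin{theorem}[\textbf{NCF with $\alpha\gg N^{-1/2}$}]
\label{thm:memorize}
Fix $\eta\in(0,1/2]$ and $K\ge1$. There is $c=c(\eta)>0$ such that the following holds. Let $\Dcal$ be a $(1/2,D)$-design, and suppose that
\[
\log^9N\le D\le N^c,\qquad N^{-1/2+\eta}\le\alpha\le1,\qquad N\le d\le N^K .
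\]
With probability $1-o(1)$, every trajectory of NCF has the following properties at every time $0<t\le\exp(N^c)$.
\begin{enumerate}
\item The training loss satisfies $\Lcal\le\sqrt m\,(\log N)/t$.
\item For some number $\beta(t)$ we have $N^{-2}\sum_{p\notin\Dcal}|f^{\mathrm{NCF}}_p-\beta(t)|\le N^{-\eta/60}$. Consequently
\[
\Err(f^{\mathrm{NCF}})\ge\tfrac12-N^{-c}.
\]
\end{enumerate}
\end{theorem}

By the first part, all training pairs are classified correctly once $t>\sqrt m\log N$. By the second, exponentially more training does not reduce the error.

The mechanism is as follows. The random gates of a neuron select about half of the training pairs. At each vertex the selected labels have a random imbalance of order $\sqrt D$, which the neuron can exploit by moving its embeddings. The output weight and this displacement reinforce each other, and both grow by a common factor $S$. Averaged over neurons, the imbalances cancel on unseen pairs. On a training pair they do not cancel, because the pair's own label is part of the imbalance. The training set is fitted when $\alpha S^2\approx\sqrt m$. Changing a substantial fraction of the gates would take $S\approx\sqrt N$, and this is much larger when $\alpha\gg N^{-1/2}$.

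The difficulty is to maintain this picture for exponentially long. The residual could concentrate on a few pairs, or align with the gates of a few neurons and drive them into the nonlinear regime. Three estimates, closed in one continuity argument, exclude this.

\textbf{1.} If the residual stays close to a multiple of $y$, then most neurons follow an explicit solution, and no neuron changes many gates.

\textbf{2.} A maximum principle on the expander bounds the total residual received by any single pair. The network then has a well-conditioned kernel at every vertex.

\textbf{3.} With such a kernel, an uneven residual increases the margin faster than the norm. The ratio of margin to norm is already almost as large as the gates allow, so the residual must stay even.

Thus NCF does behave like a kernel predictor here, although its parameters move far from their initial values. MCF, by Theorem~\ref{thm:mcf}, does not.

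\section{NCF Collapses under Small Initialization}
\label{sec:collapse}

The usual remedy for kernel-like behavior is a smaller initialization. Below $\alpha=N^{-1/2}$ this meets another obstacle when negatives outnumber positives. The network first fits the mean label. To do so it must shift its embeddings by much more than their initial spread, which opens every gate. From then on its score is a user term plus an item term.

\begin{theorem}[\textbf{NCF with $\alpha\ll N^{-1/2}$}]
\label{thm:collapse}
Fix $\eta>0$, $K\ge1$ and $\pi\in(0,1/100]$. There is $c>0$ such that the following holds. Let $\Dcal$ be a $(\pi,D)$-design with $D\ge\log^9N$, let $0<\alpha\le N^{-1/2-\eta}$, and let $1\le d\le N^K$. With probability $1-o(1)$, every trajectory of NCF satisfies, at every time $t\ge0$,
\[
\max_{p,p'}\big|f^{\mathrm{NCF}}_p-f^{\mathrm{NCF}}_{p'}\big|\le N^{-c}
\qquad\text{and}\qquad
\Err(f^{\mathrm{NCF}})\ge\tfrac12-N^{-c}.
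\]
\end{theorem}

Here $D$ may be as large as $N/2$, so observing half of the matrix does not help. Taking $\eta=|a-1/2|$ in the three theorems gives the separation.

\begin{corollary}
\label{cor:separation}
Fix $a\ge0$ with $a\ne1/2$, and fix $K>\max(1,a)$. Let $\alpha=N^{-a}$. Put $\pi=1/2$ if $a<1/2$, and $\pi=1/100$ otherwise. There is $c>0$ such that the following holds for every $(\pi,D)$-design with $\log^9N\le D\le N^c$ and every width $N\log^4N\le d\le N^K$. With probability $1-o(1)$,
\[
\sup_{t\ge1}\Err(f^{\mathrm{MCF}})=o(1),\qquad
\inf_{0\le t\le\exp(N^c)}\Err(f^{\mathrm{NCF}})\ge\tfrac12-N^{-c}.
\]
\end{corollary}

\section{Summary, Scope and Limitation}
\label{sec:summary}

Both models represent our target exactly, and both receive the same data, loss, width and initialization law. The gap between them comes from training. In this setting, that confirms the conjecture of \citet{rendle2020neural}.

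The results concern continuous time, the exponential loss, one hidden layer without biases, and a common learning rate for both layers. Separate learning rates, adaptive methods, weight decay or an output bias may change the outcome. The proofs use exact regularity of the training set, and the two lower bounds use different label ratios. We show that the scores of NCF are nearly constant, but we do not exclude that their vanishing fluctuations carry ranking information. The constant $c$ is small and we have not optimized it. We do not know what NCF does when $\alpha=N^{-1/2+o(1)}$, or after time $\exp(N^c)$ in Theorem~\ref{thm:memorize}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\bigskip
\noindent Appendices~\ref{app:mcf}, \ref{app:memorize} and \ref{app:collapse} prove Theorems~\ref{thm:mcf}, \ref{thm:memorize} and \ref{thm:collapse}. Notation introduced in one of them is local to it. The standard probabilistic facts that we use are stated in \ref{app:aux}. Throughout, $N$ is sufficiently large, and $\bar r=\Lcal/m$.

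\section{Material for Section 4}
\label{app:mcf}

\textbf{Proof for Theorem \ref{thm:mcf}.}
\begin{proof}
Constants may depend on $\pi$ and $K$. Negating the embeddings of the second group of users and of items preserves the initial law, so we may assume that all labels are $+1$. Let $Z\in\Rbb^{2N\times d}$ have rows $z_v$, and let $W=ZZ^\top$. Then $\dot Z=MZ$, where the symmetric matrix $M$ has the entry $r_e$ at each training pair and zero elsewhere. So $Z=\Phi Z(0)$, where $\dot\Phi=M\Phi$ and $\Phi(0)=I$. Put $\nu=\log^{-2}N$. By Lemma~\ref{lem:aux}(d), with probability $1-o(1)$,
\begin{equation}
\label{eq:mcf-init}
\|W(0)-\alpha I\|=O(\alpha\nu).
\end{equation}
Define
\[
\chi=D\int_0^t\bar r,\qquad \gamma=\frac{\alpha e^{2\chi}}{2N},\qquad
\varrho=\max_e\Big|\frac{r_e}{\bar r}-1\Big|,\qquad \omega=\int_0^t\varrho\,\dot\chi ,
\]
and let $\gamma_1=c_0\log\log N$ for a small constant $c_0$.

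\emph{Step 1: until $\gamma=\gamma_1$.} Suppose that $\gamma\le\gamma_1$, $\varrho\le1$ and $\omega\le\log^{-1/4}N$ have held so far. Then $\chi=O(\log N)$. Entrywise we have $0\le(1-\varrho)\dot\chi P\le M\le(1+\varrho)\dot\chi P$. Therefore, also entrywise,
\[
e^{2(\chi-\omega)P}\le\Phi\Phi^\top\le e^{2(\chi+\omega)P}.
\]
Expand $\alpha(e^{2(\chi\pm\omega)P}-I)$ in the eigenbasis of $P$. The eigenvalue $1$ contributes $\gamma e^{\pm2\omega}+O(1/N)$ to each entry. The eigenvalues $-1$ and $\pm(1-2\pi)$ contribute $O(N^{-2\pi}(1+\gamma))$. The remaining ones contribute $O(\chi D^{-1/3})=O(\nu)$. Together with \eqref{eq:mcf-init}, this gives, for all vertices $v,v'$,
\begin{equation}
\label{eq:mcf-entries}
W_{vv'}=\alpha1[v=v']+\gamma+O\big(\gamma\omega+\nu(1+\gamma)\big).
\end{equation}
The error term is $o(1)$, so $\varrho=O(\gamma\omega+\nu(1+\gamma))$. Since $\int\gamma\,d\chi\le\gamma_1/2$, Gr\"onwall's inequality gives $\omega\le e^{O(\gamma_1)}\nu\log N\le\log^{-1/2}N$ for small $c_0$. The assumptions on $\varrho$ and $\omega$ thus persist until the time $t_1$ at which $\gamma=\gamma_1$. Before that time $\bar r\ge e^{-\gamma_1-1}$, so $t_1\le(\log^2N)/D$. By \eqref{eq:mcf-entries}, $\tr W=\alpha e^{2\chi}(1+O(1/\gamma_1))$ at time $t_1$.

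\emph{Step 2: all later times.} Since $r_e$ is a decreasing function of $f_e$, Chebyshev's sum inequality gives
\[
\frac{d}{dt}\tr W=4\sum_er_ef_e\le4\bar r\sum_ef_e=2\dot\chi\tr(PW)\le2\dot\chi\tr W .
\]
Hence $\tr W\le\alpha e^{2\chi}(1+O(1/\gamma_1))$ for all $t\ge t_1$. The vector $b=\Phi\one$ is positive, and
\[
\frac d{dt}\sum_v\log b_v=\sum_{e=(u,i)}r_e\Big(\frac{b_i}{b_u}+\frac{b_u}{b_i}\Big)\ge2N\dot\chi .
\]
By the AM--GM inequality, $\one^\top\Phi\one\ge2Ne^\chi$. Let $\bar z$ be the mean row of $Z$. By \eqref{eq:mcf-init},
\[
2N\|\bar z\|^2=\frac{\one^\top W\one}{2N}\ge(1-O(\nu))\,\alpha\frac{\|\Phi^\top\one\|^2}{2N}\ge(1-O(\nu))\,\alpha e^{2\chi}.
\]
It follows that $\sum_v\|z_v-\bar z\|^2=\tr W-2N\|\bar z\|^2=O(N\|\bar z\|^2/\gamma_1)$. So all but $O(N/\gamma_1)$ rows lie within $\|\bar z\|/4$ of $\bar z$. Any two such rows have inner product at least $\|\bar z\|^2/3\ge\gamma_1/4$, which proves the theorem.
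\end{proof}

\section{Material for Section 5}
\label{app:memorize}

\textbf{Conventions.} Put $Q=N^c$ and $\varepsilon=N^{-\eta/30}$, so that $\alpha\sqrt N\ge\varepsilon^{-30}$. We write $z\lQ b$, or $z=\tO(b)$, if $\|z\|\le Q^Cb$ for an absolute constant $C$. In particular $D$, $\log N$, $\log d$ and $\|X\|$ are all $\lQ1$. Only finitely many constants $C$ occur. We take $c$ to be a small enough multiple of $\eta$ that $Q^C\varepsilon^{1/12}\to0$ for all of them.

Multiply all parameters by $\sqrt{d/\alpha}$, and write $\av$ and $\rms$ for the average and the root mean square over $j$. The initial values $a_j^0,w_j^0$ are then standard Gaussian, the equations \eqref{eq:flow} are unchanged, and
\begin{equation}
\label{eq:rescaled}
f_p=\alpha\av a_j\ip{x_p}{w_j}_+,\qquad -\dot\Lcal=\alpha\av\big(\dot a_j^2+\|\dot w_j\|^2\big).
\end{equation}
A quantity indexed by pairs is restricted to $\Dcal$ when it is used as a vector.

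\textbf{Quantities at initialization.} Let $\varphi_{jp}=\ip{x_p}{w_j^0}_+$, let $\kappa=\Ebb\varphi_{jp}$, and let $G_{jp}=1[\ip{x_p}{w_j^0}>0]$. Define $B_jz=X(G_j\circ z)$. By Lemma~\ref{lem:aux}(f), $\Ebb G_{jp}G_{jp'}=1/3$ for distinct pairs that share a vertex. Hence
\begin{equation}
\label{eq:kernel}
\Ebb B_j^\top B_j=\tfrac13(I+X^\top X).
\end{equation}
The design is balanced, so $Xy=0$, $\ip{\one}{y}=0$ and $\Ebb B_j^\top B_jy=y/3$. Set
\[
\lambda=\sqrt{m/3},\quad n_j=\frac{B_jy}{\lambda},\quad \zeta_j=\ip{n_j}{w_j^0}=\frac{\ip{y}{\varphi_j}}{\lambda},\quad
\xi_j=\frac{a_j^0+\zeta_j}2,\quad \xi_j'=\frac{a_j^0-\zeta_j}2,\quad \mu=\Ebb\xi_j^2 .
\]
Then $\Ebb\|n_j\|^2=1$, $\|n_j\|_\infty\le D/\lambda$ and $1/4\le\mu\lQ1$.

\begin{lemma}
\label{lem:init}
With probability $1-o(1)$, the following hold for all $j$, all pairs $p,p'$ and all $\tau\ge N^{-1/2}$.
\begin{enumerate}
\item[(a)] The numbers $a_j^0$, $\zeta_j$ and $\|w_j^0\|_\infty$ are $\lQ1$. Moreover,
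\[
\|n_j\|^2-1\lQ N^{-1/2},\qquad \ip{\one}{\varphi_j-\kappa\one}\lQ\sqrt N,\qquad \#\{e:|\ip{x_e}{w_j^0}|\le\tau\}\lQ N\tau .
\]
\item[(b)] The averages over $j$ of $a_j^0$, $\zeta_j$, $a_j^0\varphi_{jp}$, $\zeta_j\varphi_{jp}$, $\xi_j^2-\mu$ and $\xi_j^2G_{jp}G_{jp'}-\mu\Ebb G_{jp}G_{jp'}$ are $\lQ N^{-1/2}$. Also $\av1[|\ip{x_p}{w_j^0}|\le\tau]\lQ\tau$.
\item[(c)] Fix a partition of all pairs into $N$ perfect matchings. Let $\vartheta_j$ be $B_j^\top B_jy-y/3$, or the restriction of $(\varphi_{jp}-\kappa)_p$ to $\Dcal$ or to one of these matchings. Then, for all scalars $c_j$ and all vectors $z$,
\[
\av c_j\vartheta_j\lQ\rms c_j,\qquad \rms\ip{\vartheta_j}{z}\lQ\|z\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat dyadic $\tau\le1$, so all union bounds are over polynomially many events.

(a) The variables $\zeta_j$ and $N^{-1/2}\ip{\one}{\varphi_j-\kappa\one}$ are centered $\tO(1)$-Lipschitz functions of $w_j^0$, so Lemma~\ref{lem:aux}(a) applies. Changing one coordinate of $w_j^0$ changes $\|B_jy\|^2$ and the count by $\tO(1)$, and the count has mean at most $m\tau$. Lemma~\ref{lem:aux}(b) gives the remaining claims.

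(b) Write $\zeta_j=\lambda^{-1}\sum_ey_e(\varphi_{je}-\kappa)$, and delete the at most $4D$ terms that meet $p$ or $p'$. This changes $\zeta_j$ by $\tO(N^{-1/2})$ in $L^2$. What remains is centered and independent of $\varphi_{jp}$, $G_{jp}$ and $G_{jp'}$. So all the listed variables have mean $\tO(N^{-1/2})$, and the indicator has mean at most $\tau$. Now apply Lemma~\ref{lem:aux}(c), using $d\ge N$.

(c) Each coordinate of $\vartheta_j$ is centered, has variance $\lQ1$, and is independent of all but $\tO(1)$ other coordinates. Thus $\Ebb\vartheta_j\vartheta_j^\top\lQ1$. On the event in (a), $\|\vartheta_j\|^2\lQ N$. Truncate at this level and apply Lemma~\ref{lem:aux}(e). This gives $\av\vartheta_j\vartheta_j^\top\lQ1+N/d$, which implies both inequalities.
\end{proof}

The rest of the proof is deterministic, on the event of Lemma~\ref{lem:init}.

\textbf{Quantities along the flow.} Define
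\begin{gather*}
s=-\log\bar r,\qquad \Delta=R-\bar ry,\qquad \chi=\lambda\int_0^t\bar r,\qquad S=e^\chi,\qquad q=\frac{\alpha S^2}{\sqrt N},\\
J=\int_0^t\|\Delta\|,\qquad \rho_e=\int_0^tSr_e,\qquad A=\alpha\av a_j^2,\qquad \bar a=\av a_j,\qquad \beta=\alpha\kappa\bar a .
\end{gather*}
Here $s$ is the smoothed margin, $\Delta$ is the uneven part of the residual, and $S$ is the growth factor. Note that $\ip{y}{\Delta}=0$, $\bar r\lQ\dot\chi/\sqrt N$ and $\|R\|\lQ\dot\chi+\|\Delta\|$.

Let $\delta_j=w_j-w_j^0$ and $\theta_j=(a_j,\delta_j)$. We compare $\theta_j$ with
\[
\theta_j^*=\big(\xi_jS+\xi_j'/S,\ (\xi_jS-\xi_j'/S-\zeta_j)\,n_j\big),\qquad\text{through}\qquad
\omega_j=\sup_{[0,t]}\frac{\|\theta_j-\theta_j^*\|}{S}.
\]
Thus $\theta_j^*(0)=\theta_j(0)$ and $\theta_j\lQ(1+\omega_j)S$.

Call a pair $p$ \emph{flipped} for $j$ if $|\ip{x_p}{w_j^0}|\le|\ip{x_p}{\delta_j}|$. On all other pairs the gate equals $G_{jp}$. Let $F_j$ be the number of flipped training pairs. For $\tau\ge N^{-1/2}$, Lemma~\ref{lem:init}(a) gives $F_j\lQ N\tau+\|\delta_j\|^2/\tau^2$. Hence
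\begin{equation}
\label{eq:flips}
F_j\lQ N\max\big(\|\delta_j\|/\sqrt N,\ \varepsilon^{15}\big)^{2/3}.
\end{equation}
Let $K_j$ be the norm of $X^\top\delta_j$ restricted to the flipped pairs, so that $K_j\lQ\|\delta_j\|$. Then
\begin{equation}
\label{eq:ycorr}
\ip{y}{(X^\top w_j)_+}=\lambda\big(\zeta_j+\ip{n_j}{\delta_j}\big)+O\big(\sqrt{F_j}\,K_j\big).
\end{equation}

The first lemma says that an even residual keeps all neurons under control.

\begin{lemma}
\label{lem:neurons}
Suppose that $q(t)\le Q^3$ and $J(t)\le\varepsilon$. Then the following hold on $[0,t]$.
\begin{enumerate}
\item[(a)] We have $S\lQ\varepsilon^{15}\sqrt N$, $\ f-\beta\one\lQ\sqrt N\,q$, $\ \beta\lQ\sqrt q$ and $\bar a\lQ\varepsilon^{15}S$. At times when $q\le\varepsilon$, also $\bar r=1+o(1)$ and $\|\Delta+\sinh(\beta)\one\|_1\lQ Nq$.
\item[(b)] We have $\rms\omega_j\lQ J(t)+\varepsilon^5$ and $\max_j\|\theta_j\|\lQ\sqrt{\varepsilon N}$.
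\item[(c)] If $\omega_j\le1$, then $F_j\lQ\varepsilon^{10}N$. Moreover, $\av(1+\omega_j)^2F_j\lQ\varepsilon^{7/3}N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $S$ follows from $S^2/N=q/(\alpha\sqrt N)$. In particular $\chi\le\frac12\log N$. By continuity, we may assume that $\rms\omega_j\le1$ and that $\max_j\|\theta_j\|\le\varepsilon^{1/3}\sqrt N$ on $[0,t]$, since (b) strictly improves both bounds.

(a) We have
\[
f-\beta\one=\alpha\av a_j(\varphi_j-\kappa\one)+\alpha\av a_j\big((X^\top w_j)_+-\varphi_j\big).
\]
By Lemma~\ref{lem:init}(c), its norm is $\lQ\alpha S+\alpha S^2\lQ\sqrt Nq$. So its $\ell_1$ norm is $\lQ Nq$. By Lemma~\ref{lem:init}(b), $\Lcal\le\Lcal(0)\le m\exp\tO(\alpha/\sqrt N)$, and $\alpha/\sqrt N\le q$. Jensen's inequality on each label class gives
\[
\Lcal\ge m\cosh(\beta)\exp\big(-2\|f-\beta\one\|_1/m\big).
\]
Thus $\log\cosh\beta\lQ q\lQ1$. Hence $\beta\lQ\sqrt q$, and $\bar a\lQ\sqrt q/\alpha\le\varepsilon^{15}S$.

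If $q\le\varepsilon$, then $|\beta|\le1$. The inequality $|e^z-1|\le e^z-1+2|z|$ then gives
\[
\sum_e|r_e-\exp(-y_e\beta)|\le\Lcal-m\cosh\beta+6\|f-\beta\one\|_1\le\tO(Nq).
\]
Since $y_e\exp(-y_e\beta)=y_e\cosh\beta-\sinh\beta$, the last two claims of (a) follow.

(b) Put
\[
\psi_j=\ip{\Delta}{\varphi_j-\kappa\one},\qquad
\nu_j=\|\Delta\|+\dot\chi\big(\varepsilon^5+\sqrt{F_j/N}\big),\qquad
\Ecal_j=|\psi_j|+(1+\omega_j)S\nu_j .
\]
Substitute $R=\bar ry+\Delta$ in \eqref{eq:flow} and use \eqref{eq:ycorr}. This yields
\[
\dot a_j=\dot\chi\big(\zeta_j+\ip{n_j}{\delta_j}\big)+\kappa\ip{\one}{R}+\tO(\Ecal_j),\qquad
\dot\delta_j=\dot\chi\,a_jn_j+\tO(\Ecal_j).
\]
The term $\kappa\ip{\one}{R}$ is the same for all neurons, so we remove it by subtracting $\bar a$. Let $\bar b=\av(\zeta_j+\ip{n_j}{\delta_j})$. By the second equation, part (a) and Lemma~\ref{lem:init},
\[
\bar b\lQ S\Big(\varepsilon^{15}+\int_0^t\frac{\av\Ecal_k}{S}\Big).
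\]
The pair $(a_j-\bar a,\delta_j)$ solves the system
\[
\dot a=\dot\chi\big(\zeta_j+\ip{n_j}{\delta}\big),\qquad \dot\delta=\dot\chi\,a\,n_j
\]
up to an error $\tO(\Ecal_j+\av\Ecal_k+\dot\chi|\bar a|+\dot\chi|\bar b|)$. The function $\theta_j^*$ solves it up to $\tO(\dot\chi S/\sqrt N)$. The initial values differ by $\bar a(0)\lQ N^{-1/2}$. From time $t'$ to time $t''$, the propagator of the system has norm at most
\[
\exp\big(\|n_j\|(\chi(t'')-\chi(t'))\big)\le2S(t'')/S(t').
\]
Variation of constants, together with $\chi\lQ1$, gives
\[
\omega_j\lQ\varepsilon^{5}+\int_0^t\frac{\Ecal_j+\av\Ecal_k}{S}.
\]
By \eqref{eq:flips}, $\sqrt{F_j/N}$ is $\lQ\varepsilon^5$ if $\omega_j\le1$, and it is $\lQ\varepsilon^{1/9}$ for every $j$. Therefore
\[
(1+\omega_j)\int_0^t\nu_j\lQ J+\varepsilon^5+\varepsilon^{1/9}\omega_j .
\]
Let $\Psi_j=\int_0^t|\psi_j|/S$. Absorb the terms with the factor $\varepsilon^{1/9}$, first on average and then for each $j$. We obtain
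\[
\omega_j\lQ J+\varepsilon^5+\Psi_j+\av\Psi_k .
\]
Lemma~\ref{lem:init}(c) and Minkowski's inequality give $\rms\Psi_j\lQ J$. This proves the first claim of (b).

For the second claim it suffices to show that $S(t)\Psi_j\lQ\sqrt{\varepsilon N}$. Note that $S(t)\lQ N^{1/4}/\sqrt\alpha$. At times when $q\le\varepsilon$, part (a) and Lemma~\ref{lem:init}(a) give $\psi_j\lQ\sqrt{Nq}+Nq$, and $dt\lQ d\chi/\sqrt N$. These times contribute $\tO(1+\sqrt{\alpha\varepsilon}\,N^{1/4})$ to $\Psi_j$, as required. At times when $q>\varepsilon$, we have $\psi_j\lQ\sqrt N\|\Delta\|$ and $S(t)/S\lQ\varepsilon^{-1/2}$. These times contribute $\tO(\sqrt N\varepsilon^{-1/2}J)$ to $S(t)\Psi_j$, again as required.

(c) The first claim was shown above. By (b) and \eqref{eq:flips}, $F_j\lQ\varepsilon^{1/3}N$ for every $j$. Hence $\av(1+\omega_j)^2F_j\lQ N(\varepsilon^{10}+\varepsilon^{1/3}\av\omega_j^2)\lQ\varepsilon^{7/3}N$.
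\end{proof}

We record some consequences under the same hypotheses. By Lemma~\ref{lem:init}(c),
\begin{equation}
\label{eq:abar}
\dot{\bar a}=\kappa\ip{\one}{R}+\tO(S\|R\|).
\end{equation}
For every pair $p$, taking difference quotients of the ReLU gives
\begin{equation}
\label{eq:split}
f_p=\alpha\av a_j\varphi_{jp}+\alpha\av a_j\gamma_{jp}\ip{x_p}{\delta_j},
\end{equation}
where $\gamma_{jp}\in[0,1]$ equals $G_{jp}$ unless $p$ is flipped for $j$. By Lemma~\ref{lem:init}(b), and by integrating \eqref{eq:flow},
\begin{equation}
\label{eq:local}
\av a_j\varphi_{jp}\lQ S(J+\varepsilon^5),\qquad
\delta_{jv}\lQ(1+\omega_j)\bar\rho_v,\qquad\text{where }\bar\rho_v=\sum_{e\ni v}\rho_e .
\end{equation}

The next lemma treats the beginning of training. Its last conclusion concerns the gap
\[
\Gamma=A-ms/\lambda
\]
between the squared norm of the output layer and the scaled margin.

\begin{lemma}
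\label{lem:early}
There is a time $t_0\le1$ with $\alpha S(t_0)=\varepsilon^{-3}$. On $[0,t_0]$ we have $q\le\varepsilon^{24}$, $J\lQ\varepsilon^{12}$, $\max_e\rho_e\lQ S/\sqrt N$ and $\max_p|f_p|\lQ\varepsilon^2$. Moreover, $\Gamma(t_0)\lQ\varepsilon^5A(t_0)$.
\end{lemma}

\begin{proof}
While $\alpha S\le\varepsilon^{-3}$, we have $q\le\varepsilon^{-6}/(\alpha\sqrt N)\le\varepsilon^{24}$. Suppose also that $J\le\varepsilon$ and $\|f\|_\infty\le1$ have held so far. Then every $r_e$ lies in $[1/3,3]$, so $dt\le3\,d\chi/\lambda$ and $\rho_e\lQ S/\sqrt N$. By Lemma~\ref{lem:neurons}(a),
\[
\|\Delta\|\le\|r-\one\|\lQ\|f\|\lQ\sqrt{Nq}.
\]
Hence $J\lQ\sqrt q\le\varepsilon^{12}$. Now \eqref{eq:split} and \eqref{eq:local} give $f_p\lQ\alpha S\varepsilon^5\le\varepsilon^2$. Both extra assumptions are strictly improved. They therefore hold until $\alpha S=\varepsilon^{-3}$, which happens at a time $t_0\le3(\log N)/\lambda$.

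To bound $\Gamma(t_0)$ we need a better estimate of $\beta$. By \eqref{eq:abar} and Lemma~\ref{lem:neurons}(a),
\[
\dot\beta=\alpha\kappa\big(-\kappa m\sinh\beta+\tO(Nq+\sqrt NS)\big).
\]
So $|\beta|$ decreases whenever it exceeds $Q^C(q+S/\sqrt N)$. This threshold increases with time, and it exceeds $|\beta(0)|$. Thus $\beta\lQ q+S/\sqrt N\lQ\varepsilon^{12}\sqrt q$, and $\|f\|^2\lQ\varepsilon^{24}Nq$. A Taylor expansion gives
\[
ms=\ip{y}{f}+O(\|f\|^2)=\ip{y}{f}+\tO(\varepsilon^{24}\lambda\alpha S^2).
\]
At time $t_0$ we have $\rms\omega_j\lQ\varepsilon^5$ and $S^{-2}\le\varepsilon^6$. By Lemma~\ref{lem:neurons}(c), also $\av(1+\omega_j)^2\sqrt{F_j/N}\lQ\varepsilon^5$. Use \eqref{eq:ycorr} and replace $\theta_j$ by $\theta_j^*$. Both $\ip{y}{f}/\lambda$ and $A$ then equal $\alpha S^2(\mu+\tO(\varepsilon^5))$.
\end{proof}

For later times we work under the hypothesis
\begin{equation}
\label{eq:H}
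t_0\le t\le\exp(Q),\qquad q(t)\le Q^3,\qquad J(t)\le\varepsilon,\qquad \max_e\rho_e(t)\le\varepsilon^{2/3},
\tag{H}
\end{equation}
and we will strictly improve its last three bounds. The three quantities are nondecreasing, so \eqref{eq:H} at time $t$ implies \eqref{eq:H} on all of $[t_0,t]$. On that interval,
\[
S\ge\alpha S\ge\varepsilon^{-3},\qquad A=(1+o(1))\,\alpha\mu S^2 .
\]

Let $\Fcal_p$ be the set of neurons for which $p$ is flipped at some time in $[0,t]$. If $j\in\Fcal_p$ and $\omega_j\le1$, then $\ip{x_p}{w_j^0}\lQ\varepsilon^{2/3}$ by \eqref{eq:local}. Lemmas~\ref{lem:init}(b) and \ref{lem:neurons}(b) give
\begin{equation}
\label{eq:pairflips}
\av(1+\omega_j)^2\,1[j\in\Fcal_p]\lQ\varepsilon^{2/3}\qquad\text{for every pair }p .
\end{equation}
Suppose that $\gamma_j,\gamma_j'\in[0,1]$ equal $G_{jp}$ and $G_{jp'}$ for all $j\notin\Fcal_p\cup\Fcal_{p'}$. The same two lemmas then give, for $t',t''\in[t_0,t]$,
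\begin{equation}
\label{eq:entries}
\av a_j(t')a_j(t'')\gamma_j\gamma_j'=\mu S(t')S(t'')\big(\Ebb G_{jp}G_{jp'}+\tO(\varepsilon^{2/3})\big).
\end{equation}
Each row of $X^\top X$ has at most $2D$ nonzero entries. So \eqref{eq:kernel} and \eqref{eq:entries} imply
\begin{equation}
\label{eq:coercive}
\alpha\av a_j^2\|X(g_j\circ z)\|^2\ge\tfrac14A\|z\|^2\qquad\text{for all }z\in\Rbb^{\Dcal}.
\end{equation}
Next, insert $\delta_j(t)=\delta_j(t_0)+\int_{t_0}^ta_jX(g_j\circ R)$ into \eqref{eq:split} and apply \eqref{eq:entries}. Put $h=X(y\circ\rho)$. For every pair $p=(u,i)$ we obtain
\begin{equation}
\label{eq:repr}
f_p=\alpha\av a_j\varphi_{jp}+\frac{\alpha\mu S}{3}\bigg(1[p\in\Dcal]\,y_p\rho_p+h_u+h_i+\tO\Big(\varepsilon^{2/3}(\bar\rho_u+\bar\rho_i)+\frac{S(t_0)}{\sqrt N}\Big)\bigg).
\end{equation}

\begin{lemma}[Maximum principle]
\label{lem:maxprinciple}
Under \eqref{eq:H}, $\max_e\rho_e(t)\lQ\varepsilon$.
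\end{lemma}

\begin{proof}
For $e=(u,i)$, let $T_e=\rho_e+y_e(h_u+h_i)$. On $[0,t_0]$ we have $T_e\lQ\varepsilon^{15}$. On $[t_0,t]$, \eqref{eq:local} and \eqref{eq:repr} give
\[
y_ef_e=\tfrac13\alpha\mu S\,\big(T_e+\tO(\varepsilon)\big).
\]
Since $r_e\le\Lcal(0)\le2m$, we always have $y_ef_e\ge-\log(2m)$. The times at which $y_ef_e\ge2Q$ add at most $\sqrt N\exp(-Q)$ to $\rho_e$ in total. Because $\alpha S\ge\varepsilon^{-3}$ after $t_0$, there is a level $L\lQ\varepsilon$ such that, on $[0,t]$:
\begin{enumerate}
\item[(i)] $T_e\ge-L$ at all times;
\item[(ii)] the total growth of $\rho_e$ at times when $T_e>L$ is at most $L$.
\end{enumerate}
Let $H_v=\sup_{[0,t]}|h_v|$, fix a user $u$, and consider its training pairs $e=(u,i)$.

Suppose that $y_eh_u\ge0$ and $T_e\le L$. Then $\rho_e\le L+H_i$. Since $\rho_e$ is nondecreasing, (ii) shows that $\rho_e$ grows by at most $2L+H_i$ at times when $y_eh_u\ge0$. This covers the positive pairs while $h_u>0$, and the negative pairs while $h_u\le0$. Furthermore,
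\[
0\le(h_u)_+=\int_0^t1[h_u>0]\Big(\sum_{e\ni u,\ y_e=1}\dot\rho_e-\sum_{e\ni u,\ y_e=-1}\dot\rho_e\Big).
\]
So while $h_u>0$, the negative pairs grow in total by no more than the positive ones. It follows that
\[
\sum_{e\ni u,\ y_e=-1}\rho_e(t)\le D\big(2L+(PH)_u\big).
\]
By (i), $h_u\le\rho_e+H_i+L$ for each of the $D/2$ negative pairs. Averaging over them gives $h_u\le6L+4(PH)_u$ at all times. The same argument applies to $-h_u$ and to items. Therefore, entrywise,
\[
H\le6L+4PH,\qquad\text{and hence}\qquad H\le4^\ell\big(2L+P^\ell H\big)\quad\text{for all }\ell\ge1 .
\]
Take $\ell=\lceil3\log N/\log D\rceil$. Then $4^\ell\le Q$, because $D\to\infty$. All entries of $P^\ell$ are at most $1/N+D^{-\ell/3}\le2/N$. Finally,
\[
\sum_vH_v\le2\sum_e\rho_e(t)\le2mS/\lambda\lQ\varepsilon^{15}N .
\]
So $\max_vH_v\lQ\varepsilon$. By (ii), $\rho_e\le2L+2\max_vH_v\lQ\varepsilon$.
\end{proof}

\begin{lemma}[The residual stays even]
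\label{lem:even}
Under \eqref{eq:H}, $\Gamma(t)\lQ\varepsilon^{13/6}A(t)$ and $J(t)\lQ\varepsilon^{13/12}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an uneven residual decreases $\Gamma$.} Let $z_j=X(g_j\circ y)$, so that
\[
\dot w_j=a_j\big(\bar rz_j+X(g_j\circ\Delta)\big).
\]
We expand $\alpha\av\|\dot w_j\|^2$ into three terms.

For the first term, $\|z_j-B_jy\|_1\le2F_j$ and $\|B_jy\|_\infty\le D$. So $\|z_j\|^2\ge\lambda^2\|n_j\|^2-4DF_j$. By Lemma~\ref{lem:neurons}(c),
\[
\alpha\bar r^2\av a_j^2\|z_j\|^2\ge A\dot\chi^2\big(1-\tO(\varepsilon^{7/3})\big).
\]
For the cross term, write $g_j\circ X^\top z_j=y/3+\vartheta_j+\tO(\sqrt{F_j})$, with $\vartheta_j=B_j^\top B_jy-y/3$. The vector $y$ is orthogonal to $\Delta$. By Lemmas~\ref{lem:init}(c) and \ref{lem:neurons}(b),
\[
\av a_j^2\vartheta_j\lQ\max_j|a_j|\cdot\rms a_j\lQ\sqrt NS\le\varepsilon^3\sqrt NS^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:neurons}(c), $\av a_j^2\sqrt{F_j}\lQ\varepsilon^{7/6}\sqrt NS^2$. So the cross term is $\tO(\varepsilon^{7/6}A\dot\chi\|\Delta\|)$.

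The third term is at least $A\|\Delta\|^2/4$, by \eqref{eq:coercive}. Altogether,
\[
\alpha\av\|\dot w_j\|^2\ge A\Big(\dot\chi^2+\tfrac18\|\Delta\|^2-\tO(\varepsilon^{7/3})\,\dot\chi^2\Big).
\]
Expanding $\av(\dot a_j-\dot\chi a_j)^2\ge0$ gives $\alpha\av\dot a_j^2\ge\dot\chi\dot A-\dot\chi^2A$. Add the two bounds, and use \eqref{eq:rescaled} together with $-\dot\Lcal=(m/\lambda)\dot\chi\dot s$. On $[t_0,t]$ this gives
\begin{equation}
\label{eq:Gammadot}
\dot\Gamma\le-\frac{A\|\Delta\|^2}{8\dot\chi}+\tO(\varepsilon^{7/3})\,A\dot\chi .
\end{equation}

\emph{Step 2: $\Gamma$ cannot be very negative.} At each time in $[0,t]$, define
\[
k_e=\av|a_j|\,|\ip{x_e}{\delta_j}|\,1[e\text{ is flipped for }j].
\]
The second component of $\theta_j^*$ has entries $\tO(S/\sqrt N)$. So $K_j\lQ S(\sqrt{F_j/N}+\omega_j)$, and $\rms K_j\lQ\varepsilon S$. By Cauchy--Schwarz, Lemma~\ref{lem:neurons}(c) and \eqref{eq:pairflips},
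\begin{equation}
\label{eq:kink}
\|k\|_1\le\av|a_j|\sqrt{F_j}\,K_j\lQ\varepsilon^{13/6}\sqrt NS^2,\qquad
\|k\|\lQ\varepsilon^{1/3}S\rms K_j\lQ\varepsilon^{4/3}S^2 .
\end{equation}
Consequently,
\[
\int_0^t\ip{r}{k}\le\int_0^t\big(\bar r\|k\|_1+\|\Delta\|\,\|k\|\big)\lQ\varepsilon^{13/6}S(t)^2 .
\]
On a flipped pair, $|\ip{x_e}{w_j^0}|\le|\ip{x_e}{\delta_j}|$. So \eqref{eq:flow}, Lemma~\ref{lem:init}(c) and \eqref{eq:abar} give
\begin{align*}
\frac d{dt}\av\ip{w_j^0}{\delta_j}
&=\ip{R}{\av a_j\varphi_j}+O(\ip{r}{k})\\
&=\bar a\,\dot{\bar a}+\tO\big((1+|\bar a|)S\|R\|\big)+O(\ip{r}{k}).
\end{align*}
Integrate, using $\bar a\lQ\varepsilon^{15}S$, $\int_0^t\|R\|\lQ1$ and $S(t)\ge\varepsilon^{-3}$. At time $t$ we get $\av\ip{w_j^0}{\delta_j}\lQ\varepsilon^{13/6}S^2$. The balance law reads
\[
\|\delta_j\|^2=a_j^2-(a_j^0)^2-2\ip{w_j^0}{\delta_j}.
\]
Hence $\alpha\av\|\delta_j\|^2\le A(1+\tO(\varepsilon^{13/6}))$. Now apply Jensen's inequality, then \eqref{eq:ycorr} and \eqref{eq:kink}, and then Cauchy--Schwarz:
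\[
\frac{ms}{\lambda}\le\frac{\ip{y}{f}}{\lambda}
\le\alpha\av a_j\big(\zeta_j+\ip{n_j}{\delta_j}\big)+\tO(\varepsilon^{13/6}A)
\le A\big(1+\tO(\varepsilon^{13/6})\big).
\]
That is, $\Gamma(t)\ge-\tO(\varepsilon^{13/6})A(t)$.

\emph{Step 3: conclusion.} Integrate \eqref{eq:Gammadot} from $t_0$. Use Lemma~\ref{lem:early}, Step 2, and $\int_{t_0}^tA\dot\chi=O(A(t))$. We obtain
\[
\Gamma(t)\lQ\varepsilon^{13/6}A(t),\qquad \int_{t_0}^t\frac{A\|\Delta\|^2}{\dot\chi}\lQ\varepsilon^{13/6}A(t).
\]
The same bounds hold with $t$ replaced by any time in $[t_0,t]$. Divide $[t_0,t]$ into at most $\log N$ intervals, on each of which $\chi$ increases by at most $1$. On such an interval $A$ varies by a bounded factor, so
\[
\int\|\Delta\|\le\Big(\int\frac{\|\Delta\|^2}{\dot\chi}\Big)^{1/2}\lQ\varepsilon^{13/12}.
\]
Summing over the intervals and adding $J(t_0)$ proves the lemma.
\end{proof}

\textbf{Proof for Theorem \ref{thm:memorize}.}
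\begin{proof}
By Lemma~\ref{lem:early}, the last three bounds of \eqref{eq:H} hold strictly at $t_0$. As long as \eqref{eq:H} holds, Lemmas~\ref{lem:maxprinciple} and \ref{lem:even} strictly improve the bounds on $\rho$ and $J$. Lemma~\ref{lem:even} also gives
\[
s=(1+o(1))\,\lambda A/m\ge q/(10\sqrt D).
\]
Once $q\ge Q^2$, we therefore have $\dot\chi=\lambda\exp(-s)\le\lambda\exp(-Q^{3/2}/10)$. So $\chi$ increases by only $o(1)$ from then until time $\exp(Q)$, and $q\le2Q^2$. By continuity, \eqref{eq:H} holds on all of $[t_0,\exp(Q)]$.

Since $\bar r$ is nonincreasing, $\lambda t\bar r\le\chi\le\frac12\log N$. This proves part 1.

For $t\le t_0$, part 2 follows from Lemma~\ref{lem:early}, with the constant $0$. For $t\ge t_0$, subtract $\beta$ from \eqref{eq:repr}, take absolute values, and sum over $p\notin\Dcal$ with weight $N^{-2}$. There are four contributions.
\begin{itemize}
\item The term $\alpha\av a_j(\varphi_{jp}-\kappa)$ contributes $\tO(\alpha S/\sqrt N)=\tO(\varepsilon^{15})$, by Lemma~\ref{lem:init}(c) on each matching.
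\item Since $Xy=0$, we have $h=X\int_0^tS\Delta\lQ\varepsilon S$. So $h_u+h_i$ contributes $\tO(\varepsilon q)$.
\item The mean of $\bar\rho_v$ is at most $DS/\lambda$. So the terms with $\bar\rho$ contribute $\tO(\varepsilon^{2/3}q)$.
\item The last term is $\tO(\alpha S\,S(t_0)/\sqrt N)=\tO(\varepsilon^{12})$.
\end{itemize}
The total is $\tO(\varepsilon^{2/3})\le\varepsilon^{1/2}=N^{-\eta/60}$. A constant predictor has error $1/2$, the sigmoid is $1/4$-Lipschitz, and the training pairs form a fraction $D/N$ of all pairs. The bound on $\Err$ follows.
\end{proof}

\section{Material for Section 6}
\label{app:collapse}

\textbf{Proof for Theorem \ref{thm:collapse}.}
\begin{proof}
Constants, including $c_1,c_2,\dots>0$, may depend on $\eta$, $K$ and $\pi$. Rescale the parameters as in \eqref{eq:rescaled}. Put $k_j=-a_j/\sqrt N$, and measure time in units of $1/(\sqrt ND)$. Then
\[
f_p=-\alpha\sqrt N\av k_j\ip{x_p}{w_j}_+,\qquad
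\dot w_j=k_jb_j,\qquad \dot k_j=\frac{\ip{w_j}{b_j}}N,\qquad b_j=-\frac{X(g_j\circ R)}D .
\]
Let $L=\log N$ and $H_j=\{v:w_{jv}^0\ge1/2\}$. A standard Gaussian exceeds $1/2$ with probability more than $0.308$. By Lemma~\ref{lem:aux}(a)--(c), the following hold for all $j$ with probability $1-o(1)$:
\begin{itemize}
\item $|a_j^0|\le L$, $\ \|w_j^0\|_\infty\le L$, $\ \|w_j^0\|_1\le2N$ and $\|w_j^0\|^2\le4N$;
\item $H_j$ contains at least $30\%$ of the users, and at least $30\%$ of the negative neighbors of every vertex.
\end{itemize}
By the balance law, $k_j^2=\|w_j\|^2/N+O(1)$ at all times.

\emph{Step 1: all gates open.} Let $t_1$ be the first time at which $\max_p|f_p|=N^{-\eta/2}$. Before $t_1$ we have $r_e=1+O(N^{-\eta/2})$, so every entry of $b_j$ lies in $[-0.011,\,1.01]$. If all gates between a vertex $v$ and its neighbors in $H_j$ are open, then $b_{jv}\ge0.28$.

At least $0.089\,m$ negative pairs lie inside $H_j$. Therefore
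\begin{equation}
\label{eq:kdot}
0.088\cdot2\min_{v\in H_j}w_{jv}-0.0101\,\frac{\|w_j\|_1}N\le\dot k_j\le1.01\,\frac{\|w_j\|_1}N .
\end{equation}
Initially $|k_j|\le L/\sqrt N$. So $k_j$ is nonnegative after a time $O(L/\sqrt N)$, during which each coordinate of $w_j$ moves by $O(L^2/N)$. Let $\tau_j$ be the integral of $k_j$ from that moment on.

While $k_j\ge0$, the coordinates in $H_j$ stay positive and increase by at least $0.28$ per unit of $\tau_j$. Then \eqref{eq:kdot} gives
\[
0.02\,(1+\tau_j)\le\ddot\tau_j\le3\,(1+\tau_j).
\]
So $k_j$ stays nonnegative until $t_1$. Moreover $1+\tau_j$ is at least a constant times $e^{t/8}$, and $\tau_j+k_j=O(e^{2t})$. It follows that $\max_p|f_p|=O(N^{-\eta}Le^{4t})$, and hence $t_1\ge(\eta/10)\log N$.

Once $\tau_j\ge4L$, we have $w_{jv}+w_{jv'}\ge-L+(0.28-0.011)\tau_j>0$ for every $v$ and every $v'\in H_j$. From then on all entries of $b_j$ are at least $0.28$. So all coordinates of $w_j$ are positive once $\tau_j\ge8L$. After that every gate is open, and $b_{jv}=1-2\pi+O(N^{-\eta/2})$. Thus $t_1$ is finite. Put $z_j=(1-2\pi)\tau_j(t_1)$. At time $t_1$,
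\[
z_j\ge N^{c_1},\qquad w_{jv}=z_j\big(1+O(N^{-c_1})\big)\qquad\text{for all }j\text{ and }v .
\]

\emph{Step 2: the mean label is fitted.} While all coordinates are positive, $f_{ui}=-(\beta_u+\beta_i)$, where $\beta=\alpha\sqrt N\av k_jw_j$. All the vectors $b_j$ then equal $b=-\nabla\Psi(\beta)$, where
\[
\Psi(\beta)=\frac1D\sum_{e=(u,i)}\exp\big(y_e(\beta_u+\beta_i)\big).
\]
If $\beta=x\one$, then $b=\psi(x)\one$, with $\psi(x)=(1-\pi)e^{-2x}-\pi e^{2x}$. Let $x_\infty>0$ be the root of $\psi$. We compare the trajectory with the scalar solution
\[
\dot\zeta=\sqrt2\,\zeta\,\psi(x),\qquad \zeta(t_1)=1,\qquad x=\sqrt2\,\alpha\sqrt N\,\zeta^2\av z_j^2 .
\]
Here $x(t_1)$ is of order $N^{-\eta/2}$, and $\dot x=2\sqrt2\,x\psi(x)$. So $x$ reaches $x_\infty/2$ at a time $t_2=t_1+O(\log N)$, and $\int_{t_1}^{t_2}x=O(1)$. After $t_2$ it increases to $x_\infty$ exponentially fast. Throughout, $0\le\psi(x)\le1$.

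Let $\hat w_{jv}=w_{jv}/(z_j\zeta)$, $\ \hat k_j=k_j/(\sqrt2z_j\zeta)$ and $\Omega=\max_{j,v}|\hat w_{jv}-1|$. Suppose that $\Omega\le1/2$ has held so far. By the balance law, $\hat k_j$ is the root mean square of $\hat w_{jv}$ over $v$, up to $O(N^{-c_1})$. Also $\beta_v=x(1+O(\Omega+N^{-c_1}))$. Therefore
\[
\frac{d\hat w_{jv}}{dt}=\sqrt2\,\psi(x)\,(\hat k_j-\hat w_{jv})+O\big(x\Omega+N^{-c_1}\big).
\]
At the largest and smallest coordinates of $\hat w_j$, the first term points inward, up to $O(N^{-c_1})$. So $\dot\Omega\le O(x\Omega+N^{-c_1})$ almost everywhere. Let $t_3=t_2+c_2\log N$, with $c_2$ small. Gr\"onwall's inequality gives $\Omega\le N^{-c_1/2}$ on $[t_1,t_3]$. Hence $\|b(t_3)\|_\infty\le N^{-c_3}$.

\emph{Step 3: the remaining motion is negligible.} Suppose that, since $t_3$, all $w_{jv}$ and $k_j$ have stayed within a factor $2$ of their values at $t_3$. Then $\beta$ stays in a fixed box $[0,C]^{2N}$, and
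\[
\dot\beta=\varpi b+Mb,\qquad \varpi=\alpha\sqrt N\av k_j^2,\qquad M=\frac{\alpha}{\sqrt N}\av w_jw_j^\top .
\]
The scalar $\varpi$ lies between two positive constants. The matrix $M$ is positive semidefinite, with entries $O(1/N)$.

On the box, $\nabla^2\Psi$ dominates a constant multiple of $I+P$. The kernel of $I+P$ is spanned by the vector that equals $1$ on users and $-1$ on items, and $\Psi$ is invariant along this vector. All other eigenvalues of $I+P$ are at least $2\pi$. So $\Psi(\beta)$ exceeds the minimum of $\Psi$ over the box by $O(\|b\|^2)$. Since $\dot\Psi\le-\varpi\|b\|^2$, this excess decays exponentially. Applying Cauchy--Schwarz on intervals of unit length, we get, for $t_3\le t'\le t$,
\begin{equation}
\label{eq:tail}
\int_{t'}^t\|b\|=O\big(e^{-c_4(t'-t_3)}N^{1/2-c_3}\big).
\end{equation}

Next, $\dot b=-\nabla^2\Psi\,(\varpi b+Mb)$. The Hessian is diagonally dominant, with nonnegative entries and bounded row sums. So the term with $\varpi$ does not increase $\|b\|_\infty$. The term with $M$ increases it at a rate $O(\|b\|/\sqrt N)$. By \eqref{eq:tail}, $\|b\|_\infty=O(N^{-c_3})$ throughout. Use this bound for a time $O(\log N)$, and \eqref{eq:tail} afterwards. Then
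\[
\int_{t_3}^t\|b\|_\infty=O(N^{-c_3}\log N).
\]
The relative changes of all $w_{jv}$ and $k_j$ are of this order. So the assumption of this step holds forever.

Before $t_1$, all scores are at most $N^{-\eta/2}$ in absolute value. After $t_1$, the entries of $\beta$ agree up to $O(N^{-c_1/2}+N^{-c_3}\log N)$. This proves the first claim of the theorem. The second follows because a constant predictor has error $1/2$.
\end{proof}

\section{Auxiliary Lemmas}
\label{app:aux}

Parts (a)--(d) below are in \citet{vershynin2018high}. Part (e) is the matrix Chernoff bound of \citet{tropp2012user}. Part (f) is the classical orthant formula; see \citet{cho2009kernel}.

\begin{lemma}
\label{lem:aux}
The following hold with absolute constants $c,C>0$.
\begin{enumerate}
\item[(a)] An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/L^2)$.
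\item[(b)] Suppose that a function of $n$ independent variables changes by at most $L$ when one variable is changed. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nL^2))$.
\item[(c)] The average of $d$ independent centered variables of subexponential norm at most $L$ exceeds $t$ in absolute value with probability at most $2\exp(-cd\min(t^2/L^2,\,t/L))$.
\item[(d)] If $G$ is an $n\times d$ standard Gaussian matrix with $d\ge n$, then $\|GG^\top/d-I\|\le C\sqrt{n/d}$ with probability at least $1-2e^{-n}$.
\item[(e)] Let $M_1,\dots,M_d$ be independent positive semidefinite $n\times n$ matrices of norm at most $L$. If $t\ge6\|\sum_j\Ebb M_j\|$, then $\|\sum_jM_j\|\ge t$ with probability at most $n\,2^{-t/L}$.
\item[(f)] Two centered jointly Gaussian variables with correlation $1/2$ are both positive with probability $1/3$.
\end{enumerate}
\end{lemma}

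\end{document}
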